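# The Average Guaranteed Error of Total-Disturbance Observers and Its Application to Safe Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the disturbance input matrix $p(x)$ can lose rank, it is natural to estimate the total disturbance $p(x)w$. The usual error bounds then involve the amplitude $\omega_0$ of $w\in\mathbb R^l$ as well as its rate $\omega_1$. This note asks whether the amplitude can be removed without making the observer faster. We assume that $\omega_0,\omega_1$ are known and that $\|p\|\le\bar p$ along the trajectory, and we study the smallest error bound that an observer with response time $\Delta$ can guarantee. The peaks of this bound, and its moments of order greater than one, can grow with $\omega_0$. Nevertheless, in the absence of persistent model error, its long-run average is $O(l\sqrt{\ln 2l}\,\bar p\Delta\omega_1)$ on every trajectory, with no rank or excitation condition. This order, including the logarithm, is attained when $\omega_0\ge2^l\Delta\omega_1$. The observer is defined by convex programs over past data. Combined with a control barrier function, it ensures safety as long as the resulting quadratic program is feasible, and the same bound controls the average tightening of the safety constraint.

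## I. Introduction

A Control Barrier Function (CBF) turns a safety specification into a constraint on the input, which is enforced by a Quadratic Program (QP) [2]. Robust CBF methods tighten this constraint by the largest possible disturbance [3]. With a Disturbance Observer (DOB) [4], it suffices to tighten it by a guaranteed bound on the estimation error [5], [6]. For the classical DOB, that bound eventually depends only on the rate of the disturbance, so a large but slow disturbance causes little conservatism.

The classical design needs structural conditions that fail, for example, at a singular configuration of a manipulator. Wang and Xu [1] removed these conditions with an Immersion and Invariance-based DOB (IIDOB), which estimates the total disturbance $d=p(x)w$. However, their error bound and their CBF constraint both contain $\omega_1^2+l\omega_0^2+l\omega_0^4$, where $\omega_0$ and $\omega_1$ bound $\|w\|$ and $\|\dot w\|$. The effect of this term is reduced by raising the gain, and it persists when $w$ is constant. This suggests a question: *at a fixed observer gain, is a safety margin that grows with the amplitude the price of dropping the rank condition?*

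Several lines of work come close to this question.

- Set-membership methods give guaranteed sets for unknown states and drifting parameters [7], [8], and such methods have been combined with CBFs [9]. Without excitation these sets need not shrink, and adaptive estimators exhibit error bursts [10].
- Convex bodies in $\mathbb R^l$ can be chased with competitive ratio $l$ [11]; see also [12]. For noise-free data in discrete time, this yields a predictor whose total *realized* error is at most $l$ times the path length of the parameter. It supplies no error bound at a given instant, which is what a CBF needs.
- Sums of confidence widths are well understood for a constant parameter [13]. Under drift, the bounds obtained with windows or restarts contain a term that grows with the window length [14].

We know of no earlier result that bounds the average *guaranteed* error in terms of the drift rate, independently of the amplitude and the horizon, for arbitrary regressors.

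This note makes three contributions, all for known $\omega_0,\omega_1$ and for $\|p\|\le\bar p$ along the trajectory. Let $\Delta$ be the larger of the observer's latency and its inverse gain.

1. We show that the best guaranteed error has long-run average $O(l\sqrt{\ln2l}\,\bar p\Delta\omega_1)$, plus a term proportional to any persistent model error (Theorem 1).
2. We show that the amplitude cannot be removed from the peaks or the higher moments (Theorem 2), and that $l\sqrt{\ln2l}$ is the exact order when $\omega_0\ge2^l\Delta\omega_1$ (Theorem 3). Both lower bounds apply to nonlinear observers of any order.
3. We obtain a CBF-QP controller whose average conservatism is independent of $\omega_0$ (Theorem 4).

Section II states the problems, Section III presents the observer and the upper bound, Section IV gives the lower bounds, Section V treats safe control, and Section VI concludes.

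***Notation.*** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $a_+=\max\{a,0\}$, and $\preceq$ is the semidefinite order. Eigenvalues are listed in decreasing order. We write
$$\langle\phi\rangle=\limsup_{T\to\infty}\frac1T\int_0^T\phi\,dt,\qquad H_L=\sum_{i=1}^L\frac1i,\qquad N_l=l(6+\ln l).$$

## II. Background and Problem Statement

### A. Background

The plant is
$$\dot x=f(x)+g(x)u+p(x)w(t)+\nu(t).\tag{1}$$
The state $x\in\mathbb R^n$ and the input $u\in\mathbb R^m$ are measured, and $f,g,p$ are known and locally Lipschitz. The disturbance is $w\in\mathbb R^l$, and $\nu$ is an unknown, locally integrable model error. The model of [1] has $\nu=0$.

**Assumption 1.** The disturbance belongs to the set $\mathcal W$ of $\omega_1$-Lipschitz functions $w:[0,\infty)\to\mathbb R^l$ with $\|w(t)\|\le\omega_0$. The constants $\omega_0>0$ and $\omega_1\ge0$ are known.

In [1], these constants are needed by the safe controller, though not by the observer. Along a trajectory, put
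$$P(t)=p(x(t)),\qquad d=Pw,\qquad y=\dot x-f-gu=d+\nu .$$
When $p=I$, the classical DOB is a derivative-free realization of $\dot{\hat d}=k(y-\hat d)$. For $\hat d(0)=0$ it satisfies
$$\|\hat d(t)-d(t)\|\le\omega_0e^{-kt}+\frac{\omega_1}{k}+k\int_0^t\|\nu\|\,ds.\tag{2}$$
The first two terms are known and serve as the safety margin. The last term expresses the cost of gain: a step of size $a$ in the measured state moves the estimate by $ka$.

For general $p$, the constant $\omega_1$ in (2) must be replaced by a bound on $\|\dot d\|$, which contains $\omega_0\|\dot P\|$. The IIDOB is a filter of this type with a state-dependent diagonal gain.

### B. Problem Statement

We take (2) as the specification and leave the structure of the observer free. Fix a gain $k>0$, a latency $\tau\ge0$, and a tolerated level $\epsilon\ge0$ of persistent model error. Define
$$\Delta=\max\{1/k,\tau\},\qquad J_t(v)=k\int_0^{(t-\tau)_+}(\|v(s)\|-\epsilon)_+\,ds .$$

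A *certified DOB* receives $P$ on $[0,t]$, $y$ on $[0,(t-\tau)_+]$, and a unit row vector $c$. It returns an estimate $\hat d_c(t)$ and a radius $r_c(t)\ge0$ such that
$$|\hat d_c(t)-cP(t)w(t)|\le r_c(t)+J_t(\nu)\tag{3}$$
for every decomposition $y=Pw+\nu$ with $w\in\mathcal W$. In particular, $r_c(t)$ bounds the error whenever $\|\nu\|\le\epsilon$. Estimate (2) has the form (3) with $\tau=\epsilon=0$.

**Problem 1.** Determine how small the radius can be made, at each instant and on average, when $P$ is continuous and bounded but otherwise arbitrary.

**Problem 2.** Use the resulting observer to keep $x$ in $\mathcal C=\{x:h(x)\ge0\}$, and quantify the conservatism relative to a controller that knows the disturbance.

**Remark 1.** Some limit on gain or latency is necessary, because otherwise $\hat d=y$ is exact when $\nu=0$. Note also that the radius must cover a worst-case disturbance chosen anew at each instant. Problem 1 therefore asks for more than a bound on the average error along a single disturbance.

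## III. Certified DOB Design

Consider the convex programs
$$\overline d_c(t)=\sup_{w\in\mathcal W}\{cP(t)w(t)-J_t(y-Pw)\},\qquad
\underline d_c(t)=\inf_{w\in\mathcal W}\{cP(t)w(t)+J_t(y-Pw)\},\tag{4}$$
and define
$$\varrho(t)=\sup_{w\in\mathcal W}\{\|P(t)w(t)\|-J_t(Pw)\}.\tag{5}$$
The function $\varrho$ is continuous, and $0\le\varrho\le\omega_0\|P\|$. The following is an instance of the standard argument of optimal recovery [17], [18].

**Proposition 1.** *The choice $\hat d_c=\frac12(\overline d_c+\underline d_c)$, $r_c=\frac12(\overline d_c-\underline d_c)_+$ is a certified DOB, and no certified DOB has a smaller radius on any data. Moreover, $r_c(t)\le\varrho(t)$ for all $y$, and $\sup_c r_c(t)=\varrho(t)$ when $y=0$.*

*Proof.* Condition (3) is equivalent to $\hat d_c+r_c\ge\overline d_c$ and $\hat d_c-r_c\le\underline d_c$, which gives the first claim.

For $w,w'\in\mathcal W$, the function $v=(w-w')/2$ lies in $\mathcal W$. Since $J_t$ is convex and even,
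$$2J_t(Pv)\le J_t(y-Pw)+J_t(y-Pw').$$
Hence $\overline d_c-\underline d_c\le2\varrho$. For $y=0$, symmetry gives $\underline d_c=-\overline d_c$, and $\sup_c\overline d_c=\varrho$. $\square$

Problem 1 thus reduces to the study of $\varrho$. Our main tool is a potential on finite lists of vectors. It combines the log-determinant of optimal design [19] with the idea of working at all scales, which is used for a constant unknown in contextual search [15]; see also the trace-square-root potential of [16]. The feature needed here is a Lipschitz constant that does not depend on the number of scales.

For a list $X=(\xi_1,\dots,\xi_N)$ in $\mathbb R^l$, levels $z\in[0,\infty)^N$, and $s>0$, put
$$M_s=\sum_{i:\,z_i>s}\xi_i\xi_i^\top,\qquad A_s=s^2I+M_s,$$
$$F(X,z)=\frac12\int_0^\infty\ln\det\frac{A_s}{s^2}\,ds-\sum_iz_i,\qquad \Phi(X)=e\max_zF(X,z).$$
The integrand lies between $0$ and $\sum_i\ln(1+\|\xi_i\|^2/s^2)$, and
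$$\int_0^\infty\ln(1+a^2/s^2)\,ds=\pi a\qquad(a\ge0).\tag{6}$$
So $F$ is continuous in $z$ and tends to $-\infty$ as $\|z\|\to\infty$, and the maximum is attained. Also $\Phi\ge0$, with equality when all $\xi_i=0$.

**Lemma 1.** *Let $\Lambda=5.6\sqrt{lN_l}$.*

*(a) Every maximizer $z$ has at most $N_l$ positive entries. Consequently, $X$ has a sublist of length at most $N_l$ with the same potential.*

*(b) For lists of equal length, $|\Phi(X)-\Phi(X')|\le\Lambda\max_i\|\xi_i-\xi_i'\|$.*

*(c) For every $v\in\mathbb R^l$ and every matrix $Q$ with $l$ columns and $\|Q\|\le1$,*
$$\Phi(X,v)\ge\Phi(X)+\|Qv\|-5\Big(\sum_i\|Q\xi_i\|^2\Big)^{1/2}.$$

*Proof.* We repeatedly use $\det(A+vv^\top)=(1+v^\top A^{-1}v)\det A$. For any $X$ and $z$, the $j$-th eigenvalue $\mu_j(s)$ of $M_s$ is nonincreasing in $s$. Let $\sigma_j$ be the supremum of those $s>0$ with $\mu_j(s)\ge s^2$, or $0$ if there are none. Then
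$$\mu_j(s)\ge\sigma_j^2\ \text{ for }s<\sigma_j,\qquad\mu_j(s)\le\sigma_j^2\ \text{ for }s>\sigma_j.\tag{7}$$

*(a)* Let $z$ be a maximizer. Deleting the vectors with $z_i=0$ changes neither $\Phi$ nor the optimality of $z$. So assume $z_1\ge\dots\ge z_N>0$ with $N\ge1$. Let $B_i=\sum_{a\le i}\xi_a\xi_a^\top$, and let $b_j(i)$ be its $j$-th eigenvalue. We test optimality in two ways.

First, lower $z_i$ slightly. For $s<z_i$ we have $A_s-\xi_i\xi_i^\top\succeq s^2I+B_{i-1}$. Since $F$ cannot increase,
$$2\le\ln\big(1+\xi_i^\top(z_i^2I+B_{i-1})^{-1}\xi_i\big)=\sum_{j=1}^l\ln\frac{z_i^2+b_j(i)}{z_i^2+b_j(i-1)}.\tag{8}$$

Second, let $r>0$. If $z_i\le r$, raise $z_i$ to $2r$. The penalty grows by at most $2r$. Because $A_s\preceq4r^2I+M_r$ on $[r,2r]$, the integral term of $F$ grows by at least
$$\frac r2\ln\big(1+\xi_i^\top(4r^2I+M_r)^{-1}\xi_i\big).$$
Hence $\xi_i\xi_i^\top\preceq e^4(4r^2I+M_r)$. This holds trivially if $z_i>r$. Summing over $i$, comparing eigenvalues, and letting $r\downarrow\sigma_j$ gives
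$$b_j(N)\le5e^4N\sigma_j^2.\tag{9}$$

Now fix $j$ and sum the $j$-th term of (8) over $i$. If $\sigma_j=0$, the sum vanishes by (9). Otherwise, let $i_0$ be the number of levels that are at least $\sigma_j$. Then $B_{i_0}=M_s$ for $s$ just below $\sigma_j$, so $b_j(i_0)\ge\sigma_j^2$.

Each term is nonincreasing in $z_i$. We may therefore replace $z_i$ by $\sigma_j$ for $i\le i_0$ and by $0$ for $i>i_0$. The sum then telescopes to
$$\ln\frac{\sigma_j^2+b_j(i_0)}{\sigma_j^2}+\ln\frac{b_j(N)}{b_j(i_0)}\le\ln\frac{2b_j(N)}{\sigma_j^2}\le7+\ln N .$$
Thus $2N\le l(7+\ln N)$. Since $\ln N\le\ln l+N/l-1$, we obtain $N\le N_l$.

*(b)* Fix any $z$, and restrict the integral in $F$ to $s>\delta>0$. The resulting function is smooth in $X$. Its gradient with respect to $\xi_i$ is $\nabla_i=\int_{\delta<s<z_i}A_s^{-1}\xi_i\,ds$, and so
$$\sum_i\|\nabla_i\|^2=2\iint_{\delta<s<r}\operatorname{tr}(A_s^{-1}A_r^{-1}M_r)\,ds\,dr .$$
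The matrix $A_r^{-1}M_r$ is symmetric and positive semidefinite, and $A_s\succeq s^2I+M_r$ for $s<r$. The trace is therefore at most
$$\sum_{j=1}^l\frac{\mu_j(r)}{(s^2+\mu_j(r))(r^2+\mu_j(r))}.$$
The $j$-th term vanishes if $\sigma_j=0$. Otherwise we use (7).

- On $r<\sigma_j$ the term is at most $\sigma_j^{-2}$, so its double integral is at most $1/2$.
- On $r>\sigma_j$ its integral in $s$ is at most $\pi\sqrt{\mu_j(r)}/(2r^2)\le\pi\sigma_j/(2r^2)$, so its double integral is at most $\pi/2$.

Hence $\sum_i\|\nabla_i\|^2\le(1+\pi)l$ for every $X$. Letting $\delta\downarrow0$ yields
$$|F(X,z)-F(X',z)|\le\sqrt{(1+\pi)l}\,\Big(\sum_{i:\,z_i>0}\|\xi_i-\xi_i'\|^2\Big)^{1/2}.$$
Take $z$ optimal for $X$, apply (a), and use $e\sqrt{1+\pi}<5.6$. Exchanging $X$ and $X'$ completes the proof of (b).

*(c)* Put $\eta=\|Qv\|$ and $S=(\sum_i\|Q\xi_i\|^2)^{1/2}$. If $\eta=0$, give $v$ level zero. Otherwise, let $\theta=Q^\top Qv/\eta$. Then $\theta^\top v=\eta$ and $\theta^\top A_s\theta\le s^2+S^2$, so the Cauchy–Schwarz inequality gives
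$$v^\top A_s^{-1}v\ge\frac{\eta^2}{s^2+S^2}.$$
Keep optimal levels for $X$, and give $v$ the level $\zeta=\eta/e$. By (6), $F$ changes by at least
$$\int_0^\zeta\Big[\ln\frac\eta s-\frac12\ln\Big(1+\frac{S^2}{s^2}\Big)\Big]ds-\zeta\ \ge\ \frac\eta e-\frac\pi2S .$$
Multiply by $e$ and use $e\pi/2<5$. $\square$

We can now state the main result.

**Theorem 1.** *Suppose that Assumption 1 holds and that $P$ is continuous with $\|P\|\le\bar p$ on $[0,T]$. Then*
$$\int_0^T\varrho\,dt\le\mathcal B(T):=60\,l\sqrt{6+\ln l}\;\bar p\Delta(\omega_0+\omega_1T)+5\sqrt{N_l}\,\epsilon T.\tag{10}$$
*In particular, if $\epsilon=0$ and $\|P\|\le\bar p$ for all time, then $\langle\varrho\rangle\le60\,l\sqrt{6+\ln l}\;\bar p\Delta\omega_1$.*

*Proof.* We may assume $\bar p>0$. Replacing $(P,\omega_0,\omega_1)$ by $(P/\bar p,\bar p\omega_0,\bar p\omega_1)$ leaves $\varrho$ unchanged, so let $\bar p=1$. Extend $P$ as a constant beyond $T$. Define
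$$E_t(w)=k\int_0^t(\|Pw\|-\epsilon)_+\,ds,\qquad
\Psi(t)=\sup\Big\{\Phi(w_1(t),\dots,w_N(t))-\sum_iE_t(w_i)\Big\},$$
where the supremum is over all finite families in $\mathcal W$. By Lemma 1(b), $0\le\Psi\le\Lambda\omega_0$. By Lemma 1(a) and $E_t\ge0$, it suffices to consider families with $N\le N_l$.

Let $D=5\Delta$, $a\ge0$, and $b=a+2D$. Fix a family with $N\le N_l$, and write
$$X(t)=(w_1(t),\dots,w_N(t)),\qquad S(t)=\Big(\sum_i\|P(t)w_i(t)\|^2\Big)^{1/2}.$$
Take $t\in[a+D,b]$ and $w\in\mathcal W$. Apply Lemma 1(b) between times $a$ and $t$, then Lemma 1(c) with $Q=P(t)$, and then Lemma 1(b) between times $t$ and $b$. This gives
$$\Phi(X(a),w(a))\ge\Phi(X(b))+\|P(t)w(t)\|-5S(t)-2\Lambda\omega_1D .$$
The enlarged family is admissible in $\Psi(a)$. Moreover, $E_a(w)\le J_t(Pw)$ because $t-\tau\ge a$. Taking the supremum over $w$ yields
$$\Psi(a)\ge\Phi(X(b))-\sum_iE_a(w_i)+\varrho(t)-5S(t)-2\Lambda\omega_1D.\tag{11}$$

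Next, $S\le\sqrt{N_l}\,\epsilon+\sum_i(\|Pw_i\|-\epsilon)_+$ and $5/D\le k$. Therefore
$$\frac5D\int_{a+D}^bS\,dt\le5\sqrt{N_l}\,\epsilon+\sum_i\big(E_b(w_i)-E_a(w_i)\big).$$
Average (11) over $t\in[a+D,b]$ and take the supremum over the family:
$$\frac1D\int_{a+D}^{a+2D}\varrho\,dt\le\Psi(a)-\Psi(a+2D)+2\Lambda\omega_1D+5\sqrt{N_l}\,\epsilon.\tag{12}$$

Sum (12) over $a=iD$ for $0\le i<\lceil T/D\rceil-1$. There are at most $T/D$ terms, and the differences of $\Psi$ sum to at most $2\Lambda\omega_0$. On $[0,D]$ use $\varrho\le\omega_0$. It follows that
$$\int_0^T\varrho\,dt\le(2\Lambda+1)D\omega_0+2\Lambda D\omega_1T+5\sqrt{N_l}\,\epsilon T .$$
Finally, $5(2\Lambda+1)\le60\sqrt{lN_l}$, which gives (10). $\square$

**Remark 2.** The state need not be differentiated. We have $J_t(v)=\max_G\int(Gv-\epsilon\|G\|)\,ds$, where $G$ ranges over measurable row kernels on $[0,(t-\tau)_+]$ with $\|G\|\le k$. Hence the linear estimate $\int Gy\,ds$ satisfies (3) with radius
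$$R(G)=\max_{w\in\mathcal W}\Big\{cP(t)w(t)-\int GPw\,ds\Big\}+\epsilon\int\|G\|\,ds .$$
The restrictions of $\mathcal W$ to $[0,t]$ form a compact convex set. The expression is continuous, affine in $w$, and convex in $G\in L^1$. The minimax theorem [20] thus gives $\inf_GR(G)\le\varrho(t)$. Since $R$ is continuous in $L^1$, step kernels approach this infimum. For a step kernel, $\int Gy\,ds$ involves only increments of $x$ and integrals of $f+gu$.

**Remark 3.** If $\omega_1>0$, the observer can discard its data every $\omega_0/\omega_1$ time units. Applying (10) to each epoch shows that this at most doubles the long-run bound. Unlike the IIDOB, however, the observer is not a finite-dimensional differential equation.

## IV. Lower Bounds

This section uses the plant
$$\dot x_0=u_0+\sum_{i=1}^lx_iw_i+\nu_0,\qquad\dot x_i=u_i,\quad i=1,\dots,l.\tag{13}$$
Only the first row of $P$ is nonzero, and we identify $P$ with that row. It can be made any $C^1$ function by the choice of the initial state and the input. By Proposition 1, every certified DOB has $r_c\ge\varrho$ for $c=(1,0,\dots,0)$ and $y=0$. It therefore suffices to bound $\varrho$ from below. Throughout, $\bar p,\omega_1>0$, and $k,\tau,\epsilon$ are arbitrary.

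Both constructions use the pulse $\sin^2(\pi s/\Delta)$, $0\le s\le\Delta$. Suppose that some $w\in\mathcal W$ satisfies $Pw=0$ on $[0,t_0]$ and $|(Pw)(t_0+s)|=U\sin^2(\pi s/\Delta)$ for $0\le s\le\Delta$. Then
$$J_{t_0+s}(Pw)\le\frac U\Delta\int_0^s\sin^2\frac{\pi s'}{\Delta}\,ds'.$$
Indeed, the left side vanishes if $\Delta=\tau$, and the inequality is immediate if $\Delta=1/k$. Substituting in (5) and integrating gives
$$\frac1\Delta\int_{t_0}^{t_0+\Delta}\varrho\,dt\ge U\Big(\frac12-\frac14\Big)=\frac U4.\tag{14}$$

**Theorem 2.** *If $\omega_0\ge l\Delta\omega_1$, there is a periodic $P\in C^1$ with $\|P\|\le\bar p$ such that*
$$\limsup_{t\to\infty}\varrho(t)\ge\frac{\bar p\omega_0}8,\qquad
\langle\varrho^q\rangle\ge\frac{l\bar p\Delta\omega_1}{8}\Big(\frac{\bar p\omega_0}8\Big)^{q-1}\quad\text{for all }q\ge1.$$

*Proof.* Let $K=\lfloor\omega_0/(\Delta\omega_1)\rfloor\ge l$. A period consists of $K+1$ slots of length $\Delta$. In slot $i\le l$, let $P$ be $\bar p$ times the pulse times the $i$-th coordinate row. In the other slots, let $P=0$.

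Consider an occurrence of slot $i$ after the first period. Let $w$ vanish until the previous occurrence ends. Then let its $i$-th entry grow at rate $\omega_1$ for time $K\Delta$, and hold it constant afterwards. This $w$ lies in $\mathcal W$, and (14) applies with $U=\bar pK\Delta\omega_1\ge\bar p\omega_0/2$. The first claim follows.

Jensen's inequality gives $\langle\varrho^q\rangle\ge\frac l{K+1}(U/4)^q$. Since $K/(K+1)\ge1/2$, the second claim follows. $\square$

**Remark 4.** Since $\varrho^q\le(\bar p\omega_0)^{q-1}\varrho$, Theorems 1 and 2 show that, for fixed $l$ and $\epsilon=0$, the worst value of $\langle\varrho^q\rangle^{1/q}$ has order
$$\bar p\,\omega_0^{1-1/q}(\Delta\omega_1)^{1/q}\qquad(\omega_0\ge l\Delta\omega_1).$$
Among all $q\ge1$, only $q=1$ is free of the amplitude.

For $q=1$, Theorem 2 gives the factor $l$. To gain the remaining factor $\sqrt{\ln l}$, we superpose measurements on many time scales. The construction uses Faber–Schauder tents, and its harmonic weights resemble those of Menshov's example in the theory of orthogonal series [22]. In the next lemma, $t$ and $T$ are integers in $\{1,\dots,2^L-1\}$.

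**Lemma 2.** *For each $L\ge1$, there are rows $Q_t\in\mathbb R^{1\times2L}$ with $\|Q_t\|\le2$ and $10$-Lipschitz paths $\phi_T:[-2^L,T]\to\mathbb R^{2L}$ starting at zero such that*
$$Q_t\phi_T(t)=0\ \text{ for }t<T,\qquad\sum_T|Q_T\phi_T(T)|\ge2^{L-3}L\sqrt{H_L}.$$

*Proof.* Write $H=H_L$. The *level* of $t$ is the largest $j$ such that $2^j$ divides $t$. Use coordinates $(\alpha_0,\dots,\alpha_{L-1},\beta_0,\dots,\beta_{L-1})$, and choose independent uniform signs $\theta_{t,i}$. For $t$ of level $j$, define
$$Q_t(\alpha,\beta)=\alpha_j+\frac1{\sqrt H}\sum_{i=j}^{L-1}\frac{2^{j-i}\theta_{t,i}}{i-j+1}\,\beta_i .$$
Then $\|Q_t\|^2\le1+4/3<4$.

*Step 1: a candidate path.* Fix $T$, of level $j_T$. For $s\le T$, put
$$\chi_i(s)=\min\{1,(2-2^{-i}(T-s))_+\},\qquad\beta_i(s)=\theta_{T,i}2^i\chi_i(s).$$
The coordinate $\beta_i$ moves only when $2^i<T-s<2^{i+1}$, so $\|\beta'\|\le1$. For $t<T$ of level $j$, let
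$$Z_t=\sum_{i=j}^{L-1}\frac{\theta_{t,i}\theta_{T,i}\chi_i(t)}{i-j+1}.$$
Call $t<T$ *far* if $T-t\ge2^{j+1}$, and *near* otherwise. Set
$$\psi_t(s)=\begin{cases}(2^j-|s-t|)_+,&t\text{ far},\\ \min\{2^j,(s-t+2^j)_+\},&t\text{ near},\end{cases}
\qquad
\alpha_j=-\frac1{\sqrt H}\sum_{\substack{t<T\\ t\text{ of level }j}}Z_t\psi_t .$$
Times of level $j$ are spaced $2^{j+1}$ apart. So each level has at most one near time, which is its last time before $T$, and level $j_T$ has none. Hence $\alpha_j(t)=-2^jZ_t/\sqrt H$ for $t<T$ of level $j$, and $\alpha_{j_T}(T)=0$. The path $\phi=(\alpha,\beta)$ therefore vanishes at $-2^L$ and satisfies
$$Q_t\phi(t)=0\quad(t<T),\qquad Q_T\phi(T)=2^{j_T}H_{L-j_T}/\sqrt H.\tag{15}$$

*Step 2: its speed.* For noninteger $s$, $H\|\alpha'(s)\|^2$ is the sum of $Z_t^2$ over those $t$ with $\psi_t'(s)\ne0$.

At most two near times contribute. To see this, let $t$ be the contributing near time of lowest level $j$. It is the first multiple of $2^j$ after $s$. Any other contributing near time $t'$ is a multiple of $2^{j+1}$ with $t<t'<T<t+2^{j+1}$, so $t'=t+2^j$.

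For the far times, arrange $\{1,\dots,2^L-1\}$ as a binary tree in which a time $t$ of level $j\ge1$ has children $t\pm2^{j-1}$. Children of far times are far. The root is not far, and the parent of a far time precedes $T$. Thus each maximal far time has a near parent, and there are at most $2L$ maximal far times.

The supports of the tents are dyadic intervals. So the far times contributing at $s$ lie on one downward path from a maximal far time. For far $t$, let $Y_t$ be the largest sum of the $Z^2$ along a downward path starting at $t$.

Call $T$ *good* if $Z_t^2\le32H$ for all near $t$ and $Y_t\le32H$ for all maximal far $t$. For good $T$,
$$\|\phi'\|^2\le1+3\cdot32<100 .$$

*Step 3: $T$ is good with probability at least $1/2$.* Condition on the signs $\theta_{T,i}$. The $Z_t$ are then independent sums of random signs. If the squared coefficients of such a sum $Z$ add to at most $\sigma^2$, then, with $\mathsf g$ an independent standard normal variable,
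$$\mathbb E\,e^{Z^2/(4\sigma^2)}=\mathbb E\,e^{\mathsf gZ/(\sqrt2\sigma)}\le\mathbb E\,e^{\mathsf g^2/4}=\sqrt2 .$$

Let $t$, of level $j$, lie at depth $a\ge0$ below a maximal far time. Then $T-t>2^{j+a}$, so $\chi_i(t)=0$ unless $i-j\ge a$. The squared coefficients of $Z_t$ add to at most $\sum_{r\ge a+1}r^{-2}\le2/(a+1)$. Hence
$$\mathbb E\,e^{(a+1)Z_t^2/8}\le\sqrt2.\tag{16}$$
For near $t$, (16) holds with $a=0$.

Let $\Gamma_a$ be the largest $L^{a+1}$ norm of $e^{Y_t/8}$ at depth $a$ below a given maximal far time, with $\Gamma_a=1$ below the leaves. The variable $Y_t$ equals $Z_t^2$ plus the larger of the values at its two children. Independence, (16), and the monotonicity of $L^q$ norms give
$$\Gamma_a^{a+1}\le2\sqrt2\,\Gamma_{a+1}^{a+1}.$$
Thus $\Gamma_a\le3^{1/(a+1)}\Gamma_{a+1}$, and so $\Gamma_0\le3^H$.

By Markov's inequality, each of the at most $3L$ conditions in the definition of goodness fails with probability at most $3^He^{-4H}$. Since $H\ge\ln(L+1)$, the total failure probability is at most $3L(L+1)^{-2.9}<1/2$.

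*Step 4: summation.* Let $\phi_T=\phi$ if $T$ is good, and $\phi_T=0$ otherwise. There are $2^{L-1-j}$ times of level $j$. By (15) and $H_i\ge iH/L$ for $i\le L$,
$$\mathbb E\sum_T|Q_T\phi_T(T)|\ge\frac{2^{L-2}}{\sqrt H}\sum_{i=1}^LH_i\ge2^{L-3}L\sqrt H .$$
Some choice of signs attains at least this value. $\square$

**Theorem 3.** *Let $l\ge2$, $L=\lfloor l/2\rfloor$, and $\omega_0\ge2^l\Delta\omega_1$. There is a periodic $P\in C^1$ with $\|P\|\le\bar p$ such that*
$$\langle\varrho\rangle\ge\frac{L\sqrt{H_L}}{2560}\,\bar p\Delta\omega_1 .$$
*Consequently, for $\epsilon=0$, the supremum of $\langle\varrho\rangle$ over continuous $P$ with $\|P\|\le\bar p$ lies between two positive absolute multiples of $l\sqrt{\ln2l}\,\bar p\Delta\omega_1$.*

*Proof.* Use the first $2L$ coordinates of $w$. A period consists of $2^{L+1}$ steps of length $2\Delta$, indexed by $t=-2^L,\dots,2^L-1$. In the first half of step $t\ge1$, let $P$ be $\bar pQ_t/2$ times the pulse. Elsewhere, let $P=0$.

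Fix a period and a step $T\ge1$. Let $w$ vanish before that period and equal $\Delta\omega_1\phi_T(t)/10$ in the first half of each step $t\le T$. Interpolate linearly between these intervals, and keep $w$ constant afterwards. Then $w$ is $\omega_1$-Lipschitz and $\|w\|\le2^{L+1}\Delta\omega_1\le\omega_0$.

By Lemma 2, $Pw=0$ before step $T$. So (14) applies with $U=\bar p\Delta\omega_1|Q_T\phi_T(T)|/20$. Summing over $T$, the integral of $\varrho$ over each period is at least
$$\frac{\bar p\Delta^2\omega_1}{80}\,2^{L-3}L\sqrt{H_L}.$$
Dividing by the period $2^{L+2}\Delta$ gives the lower bound. The last assertion follows from Theorem 1. $\square$

## V. Certified-DOB-Based Safe Controller

We now turn to Problem 2. Let $h\in C^1$ and $\gamma>0$, and write $h_x=\partial h/\partial x$. Define
$$\underline D(t)=\|h_x\|\big(\underline d_c(t)-\epsilon\big),\qquad c=h_x/\|h_x\|,$$
with $\underline D=0$ where $h_x=0$. For a nominal input $u_{nom}$, the controller is
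$$\min_u\ \|u-u_{nom}\|^2\qquad\text{s.t.}\quad h_x(f+gu)+\underline D+\gamma h\ge0.\tag{17}$$
It acts directly on $u$ and needs no derivative of the estimate.

An ideal controller would use the true value $h_x(d+\nu)$ in place of $\underline D$. Let $u^\star$ be its input at the same state and nominal input. The constraint in (17) is tighter than the ideal one by $\delta=h_x(d+\nu)-\underline D$.

**Theorem 4.** *Suppose that Assumption 1 holds and $\|\nu\|\le\epsilon$. Let $x$ be a solution of (1) on $[0,T]$ with $h(x(0))\ge0$, whose input solves (17) for almost every $t$. Then $h(x(t))\ge0$ on $[0,T]$. If $\|p\|\le\bar p$ and $\|h_x\|\le\bar h$ along the solution, then*
$$\delta\ge0,\qquad\int_0^T\delta\,dt\le2\bar h\,(\mathcal B(T)+\epsilon T).$$
*If also $\|h_x\|\le\kappa\|h_xg\|$ along the solution, then*
$$\int_0^T\|u-u^\star\|\,dt\le2\kappa\,(\mathcal B(T)+\epsilon T).$$

*Proof.* Since $J_t(\nu)=0$, inserting the true disturbance in (4) gives $\underline d_c\le cd\le\overline d_c$. Proposition 1 and $\|\nu\|\le\epsilon$ then imply
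$$0\le\delta\le2\|h_x\|(\varrho+\epsilon).$$
The constraint in (17) gives $\dot h+\gamma h\ge\delta\ge0$ almost everywhere. Hence $h(x(t))\ge e^{-\gamma t}h(x(0))\ge0$. Theorem 1 gives the first integral bound.

Under the last hypothesis, either $h_x=0$ and the two programs coincide, or $h_xg\ne0$. In the latter case, $u$ and $u^\star$ are projections of $u_{nom}$ onto parallel half-spaces whose boundaries are $\delta/\|h_xg\|$ apart. Thus $\|u-u^\star\|\le2\kappa(\varrho+\epsilon)$, and Theorem 1 applies again. $\square$

**Remark 5.** Suppose that $\nu=0$, the data are sufficiently smooth, and $u$ and $w$ both first appear in the $\iota$-th derivative of $h$, as in [1]. Put $h_0=h$ and $h_i=\dot h_{i-1}+\gamma h_{i-1}$. If $h_i(x(0))\ge0$ for all $i<\iota$, then Theorem 4 applied to $h_{\iota-1}$ gives $h\ge0$ by the usual cascade argument [21].

**Example 1.** Let $n=l=1$, $P(t)=\sin t$, and $\omega_1=\epsilon=0$. For $w\equiv\omega_0$ and $\nu=0$, the filter $\dot{\hat d}=k(y-\hat d)$ has a persistent error of amplitude $\omega_0/\sqrt{k^2+1}$. At the same gain, the guaranteed error of the observer (4) is integrable on $[0,\infty)$ by Theorem 1.

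**Example 2.** For the two-link manipulator of [1], the nonzero block of $p$ is the inverse inertia matrix times the transposed Jacobian. It is continuous, periodic in the joint angles, and independent of the velocities, so it is globally bounded. Theorem 1 therefore applies with $l=2$ to every motion. The average guaranteed error has a bound independent of the amplitude of the external force, however fast the arm moves and however long it stays at a singularity.

## VI. Conclusion

When the disturbance input matrix loses rank, an observer with limited gain may need a safety margin comparable to the disturbance amplitude, but for slow disturbances it needs one only rarely. For known disturbance bounds, a bounded input matrix, and no persistent model error, the average margin is $O(l\sqrt{\ln2l}\,\bar p\Delta\omega_1)$ on every trajectory. This order is exact when $\omega_0\ge2^l\Delta\omega_1$. The absolute constants have not been optimized, and no sharpness is claimed for the model-error term. Whether a finite-dimensional recursive observer can attain the same order is not settled here.
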